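\documentclass[preprint,11pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\mb}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{conj}{Conjecture}

\begin{document}

\begin{frontmatter}
\title{The pairwise independent correlation gap of concave functions of sums is $27/19$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The pairwise independent correlation gap measures how much of the largest expected value of a set function is lost when its random elements are required to be pairwise independent. Its worst case is known to be $4/3$ for the function $\min(|S|,1)$ and $e/(e-1)$ over all nonnegative monotone submodular functions. We determine the worst case for the functions $g(\sum_{i\in S}a_i)$, where the weights $a_i$ are nonnegative and $g$ is nonnegative, nondecreasing and concave. The supremum over all dimensions and marginal probabilities is $27/19$. We prove that (a) budget-additive functions with identical marginal probabilities already approach this value and (b) any finite collection of nonnegative random variables has a pairwise independent coupling that achieves at least $19/27$ of the largest possible expected value of $g$ applied to their sum, for all such $g$ at once. We apply the bounds to inventory pooling and distributionally robust optimization.
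\end{abstract}
\end{frontmatter}

\section{Introduction}
Concave functions of a weighted sum are among the most common submodular functions in optimization. They describe sales from a limited stock, payments under a budget and costs with economies of scale. When the elements are random with known marginal probabilities, the expected value of such a function depends on how the elements are coupled. Imposing mutual independence lowers the largest expected value by a factor of at most $e/(e-1)\approx1.582$ \cite{Calinescu,Agrawal}. Ramachandra and Natarajan \cite{RN25} asked how much is lost by imposing only pairwise independence. They called the resulting ratio the ``pairwise independent correlation gap'', bounded it by $4/3$ in several cases, and conjectured this bound for all nonnegative monotone submodular functions. Coverage functions have since been used to refute the conjecture \cite{RN26} and to show that the ratio can approach $e/(e-1)$ \cite{R26}. These results leave open what happens to the motivating example $\min(|S|,1)$ when its elements are given unequal weights. In this paper, we show that neither known constant is the answer. For nonnegative nondecreasing concave functions of a sum with nonnegative weights, the worst-case ratio is exactly $27/19\approx1.421$. Thus the $4/3$ bound cannot be extended even to budget-additive functions. On the other hand, pairwise independence keeps an advantage over mutual independence on this class that does not vanish with the dimension. The upper bound holds for arbitrary nonnegative marginal distributions, and one coupling serves all the concave functions.

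\subsection{Preliminaries}
Write $N=\{1,\ldots,n\}$, $(z)_+=\max(z,0)$ and $x(T)=\sum_{i\in T}x_i$. A random set $R\subseteq N$ has marginals $\mb{x}\in[0,1]^n$ if $\PP(i\in R)=x_i$ for all $i$. It is pairwise independent if also $\PP(i,j\in R)=x_ix_j$ for all $i\ne j$. For $f:2^N\to\mathbb{R}_+$, we use the notation of \cite{RN25}:
\begin{align*}
f^{+}(\mb{x})&=\max\{\E f(R): R\text{ has marginals }\mb{x}\},\\
f^{++}(\mb{x})&=\max\{\E f(R): R\text{ is pairwise independent with marginals }\mb{x}\}.
\end{align*}
The value of $\E f(R)$ under mutual independence is denoted by $F(\mb{x})$, so that $F\le f^{++}\le f^+$. The correlation gap is $f^+(\mb{x})/F(\mb{x})$ and the pairwise independent correlation gap is $f^+(\mb{x})/f^{++}(\mb{x})$, with $0/0=1$. A coupling of $n$ distributions is a random vector that has them as its marginals. The following result is our benchmark.

\begin{theorem}\label{thm:known}\cite{Calinescu,Agrawal,CVZ}
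Every nonnegative monotone submodular function on $n$ elements satisfies $F(\mb{x})\ge(1-(1-1/n)^n)f^+(\mb{x})$ on $[0,1]^n$. Equality holds for $f(S)=\min(|S|,1)$ and $\mb{x}=(1/n,\ldots,1/n)$.
\end{theorem}

For $n=3$ the factor is $19/27$. For the functions studied here, the worst case with any number of pairwise independent elements therefore turns out to equal the worst case with three mutually independent elements.

\section{Concave Functions of Sums with Pairwise Independence}
\begin{definition}
Let $\mathcal{G}$ be the set of nondecreasing concave functions $g:\mathbb{R}_+\to\mathbb{R}_+$. Let $\mathcal{C}_n$ be the set of functions
\[
f(S)=g\Big(\sum_{i\in S}a_i\Big),\qquad S\subseteq N,
\]
with $g\in\mathcal{G}$ and $\mb{a}\in\mathbb{R}_+^n$. Such a function is budget-additive if $g(z)=\min(z,B)$ for some $B>0$.
\end{definition}

All functions in $\mathcal{C}_n$ are monotone submodular. The class contains $\min(|S|,1)$, so its worst-case correlation gap under mutual independence tends to $e/(e-1)$. For this particular function, $f^{++}$ was computed in \cite{RN23} and the pairwise independent correlation gap was shown to be at most $4/3$. The same bound holds for all nonnegative monotone submodular functions when $n=3$, or when the marginal probabilities are sufficiently small or sufficiently large \cite{RN25}. A computer-assisted proof for $n=4$ is given in \cite{R26}. The bound fails for a coverage function on five elements, whose gap is at least $640/479$ \cite{RN26}, and coverage functions on many large blocks of elements approach $e/(e-1)$ \cite{R26}. To our knowledge, the worst case over the classes $\mathcal{C}_n$, and even over budget-additive functions, was only known to lie in $[4/3,\,e/(e-1)]$.

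Couplings that make a sum as concentrated as possible are also studied in risk aggregation, through joint mixability \cite{WW} and its relation to negative dependence \cite{KLW}. Pairwise independence fixes the variance of the sum, so we cannot reduce it. Our coupling instead places much of the variance on outcomes where the sum is large.

\section{Lower Bound for Budget-Additive Functions}
The example has two heavy elements and many light ones. With arbitrary dependence, the light elements can appear together and act as a third heavy element. With pairwise independence, their total weight is nearly constant. Large blocks of interchangeable elements are also the basis of the construction in \cite{R26}. Here a single such block suffices.

\begin{theorem}\label{thm:lower}
Let $k\ge1$, $n=k+2$, $\mb{x}=(1/3,\ldots,1/3)$ and
\[
f(S)=\min\Big(|S\cap\{1,2\}|+\frac{|S\setminus\{1,2\}|}{k},\ 1\Big).
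\]
Then
\[
\frac{f^+(\mb{x})}{f^{++}(\mb{x})}\ge\frac{27}{19+\sqrt{8/k}}.
\]
The right-hand side exceeds $4/3$ for $k\ge6$ and tends to $27/19$.
\end{theorem}
\begin{proof}
Choosing uniformly among $\{1\}$, $\{2\}$ and $N\setminus\{1,2\}$ shows that $f^+(\mb{x})=1$. Now let $R$ be pairwise independent with marginals $\mb{x}$. Put $U_i=\mathbf{1}\{i\in R\}-1/3$ and $V=\frac1k\sum_{i\ge3}U_i$. Then
\[
1-f(R)=(2/3-U_1)(2/3-U_2)(2/3-V).
\]
The variables $U_1,U_2,V$ have mean zero and are uncorrelated, so $\E f(R)=19/27+\E[U_1U_2V]$. Pairwise independence also gives $\E[U_1^2U_2^2]=(2/9)^2$ and $\E V^2=2/(9k)$. By the Cauchy--Schwarz inequality, $\E[U_1U_2V]\le\sqrt{8/k}\,/27$.
\end{proof}

This function is the average of $\min(|S\cap\{1,2,j\}|,1)$ over $j\ge3$. Lemma 6 of \cite{RN25} gives the $4/3$ bound for sums of nonnegative monotone submodular functions on disjoint sets of at most three elements. If the sets may overlap, the best constant becomes $27/19$. The lower bound is Theorem~\ref{thm:lower}, and the upper bound follows by applying Theorem~\ref{thm:known} to each summand.

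\section{Upper Bound for General $n$ and General Marginals}
We first construct a pairwise independent random set and prove two estimates for it. We then reduce arbitrary marginals to the situation that these estimates cover.

\subsection{A Recursive Pairwise Independent Distribution}
Sort the marginal probabilities as $0<x_1\le\cdots\le x_n\le1$. We define a distribution $\theta_{\mb{x}}$ on subsets of $N$ by recursion on $n$. For $n=0$ it is concentrated on the empty set. For $n\ge1$, put
\begin{equation}\label{eq:param}
w=\sum_{i<n}x_i,\qquad \lambda=\max(1,w),\qquad \pi_i=\frac{x_i}{\lambda},\qquad q=\pi_n.
\end{equation}
Let $C\subseteq N\setminus\{n\}$ have distribution $\theta_{\mb{y}}$, where $y_i=x_i/x_n=\pi_i/q$ for $i<n$. Independently of $C$, choose a row of Table~\ref{tab:A} to obtain a set $A$. Note that the last row also produces $\{n\}$ when $C=\emptyset$.

\begin{table}[htbp]
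\caption{The random set $A$.}\label{tab:A}
\begin{center}
\begin{tabular}{cc}
$A$ & Probability\\ \hline
$\emptyset$ & $(1-q)(1-w/\lambda)$\\
$\{i\}$, for each $i\in N$ & $(1-q)\pi_i$\\
$\{n\}\cup C$ & $q^2$\\ \hline
\end{tabular}
\end{center}
\end{table}

If $\lambda=1$, let $A'=\emptyset$. Otherwise, let $A'$ contain each $i$ with probability $(x_i-\pi_i)/(1-\pi_i)$, independently of everything else. We define $\theta_{\mb{x}}$ as the distribution of $R=A\cup A'$.

When $w\le1$, Table~\ref{tab:A} has the form of the extremal distribution for the union bound in \cite{RN23}, which is also used in Lemma 7 of \cite{RN25}. Any pairwise independent $C$ is adequate there. We need the recursive choice of $C$, together with the proportional scaling by $\lambda$, to handle unequal weights.

\begin{lemma}\label{lem:basic}
A set $R$ with distribution $\theta_{\mb{x}}$ is pairwise independent with marginals $\mb{x}$, and
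\begin{equation}\label{eq:empty}
\PP(R=\emptyset)\le\big(1-x(N)/2\big)_+^2.
\end{equation}
For nonempty $T\subseteq N$ and $s=x(T)$,
\begin{equation}\label{eq:excess}
\E(|R\cap T|-1)_+\le s\left[\frac{1}{\lambda^2}\cdot\frac{x(T\cup\{n\})}{4}+\Big(1-\frac1{\lambda^2}\Big)\frac s2\right].
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. The probabilities in Table~\ref{tab:A} sum to $(1-q)(1+q)+q^2=1$. With the convention $y_n=1$, for $i\neq j$ we have
\[
\PP(i\in A)=(1-q)\pi_i+q^2y_i=\pi_i,\qquad \PP(i,j\in A)=q^2y_iy_j=\pi_i\pi_j.
\]
Hence $\PP(i\notin R)=1-x_i$ and $\PP(i,j\notin R)=(1-x_i)(1-x_j)$, which proves the first claim. If $w\ge1$, then $R$ is never empty. If $w<1$, then $\PP(R=\emptyset)=(1-x_n)(1-w)$ and \eqref{eq:empty} follows from the AM--GM inequality.

For \eqref{eq:excess}, put $\sigma=s/\lambda$. If $n\in T$, then
\[
\E(|A\cap T|-1)_+=q^2\,\E|C\cap T|=q(\sigma-q)\le\sigma^2/4.
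\]
If $n\notin T$, let $K=|C\cap T|$. Then $\E K=\sigma/q$ and $\E[K(K-1)]\le(\sigma/q)^2$, so $\PP(K\ge1)\ge(\E K)^2/\E K^2\ge\sigma/(q+\sigma)$. Therefore
\[
\E(|A\cap T|-1)_+=q^2\big(\E K-\PP(K\ge1)\big)\le\frac{q\sigma^2}{q+\sigma}\le\frac{\sigma(q+\sigma)}4.
\]
In both cases the bound equals $s\,x(T\cup\{n\})/(4\lambda^2)$. The function $\binom k2-(k-1)_+$ is nondecreasing on the nonnegative integers. Passing from $A$ to $R\supseteq A$ thus increases the expectation by at most
\[
\E\binom{|R\cap T|}{2}-\E\binom{|A\cap T|}{2}
=\Big(1-\frac1{\lambda^2}\Big)\sum_{i,j\in T,\ i<j}x_ix_j\le\Big(1-\frac1{\lambda^2}\Big)\frac{s^2}2.\qedhere
\]
\end{proof}

The first estimate will control the upper tail of the sum.

\begin{lemma}\label{lem:hit}
Let $R$ have distribution $\theta_{\mb{x}}$. If $T\subseteq N$ satisfies $x(T)+x(N)\le2$, then $\PP(R\cap T\ne\emptyset)\ge\frac{19}{27}\,x(T)$.
\end{lemma}
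\begin{proof}
Assume $T\ne\emptyset$. Put $s=x(T)$ and $\omega=\E(|R\cap T|-1)_+$. Since $\PP(R\cap T\neq\emptyset)=s-\omega$, we must show that $\omega/s\le8/27$. The hypothesis reads $s+w+x_n\le2$, and it implies $s\le1$.
\begin{enumerate}
\item Suppose $w>1$. Then $s\le x(T\cup\{n\})\le2-\lambda$. From \eqref{eq:excess} and the tangent bound $\lambda^{-2}\ge3-2\lambda$,
\[
\frac\omega s\le(2-\lambda)\Big(\frac12-\frac1{4\lambda^2}\Big)\le\frac{(2-\lambda)(2\lambda-1)}4\le\frac9{32}<\frac8{27}.
\]
\item Suppose $w\le1$ and $n\in T$. Then \eqref{eq:excess} gives $\omega/s\le s/4\le1/4$.
\item Suppose $w\le1$ and $n\notin T$. Now $q=x_n$, $s\le w$ and $\omega=q^2\,\E(K-1)_+$ with $K=|C\cap T|$. As in the bound of Dawson and Sankoff \cite{DS}, the inequality $(K-2)(K-3)\ge0$ gives $(K-1)_+\le K/3+K(K-1)/6$. Thus $\omega/s\le(2q+s)/6$, and we are done unless $2q+s>16/9$.

Assume this inequality holds. Together with $2s+q\le2$ it gives $q>14/27$. Using $s+w+q\le2$, we then get
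\[
s<\frac{20}{27},\qquad s+w<\frac{40}{27},\qquad w<q+\frac29<\frac{3q}2.
\]
The entries of $\mb{y}$ sum to $w/q$, so the scaling factor in \eqref{eq:param} for $\mb{y}$ is at most $3/2$. Applying \eqref{eq:excess} to $C$ yields
\[
\frac\omega s\le\alpha\,\frac w4+(1-\alpha)\frac s2\qquad\text{for some }\alpha\in[4/9,1].
\]
The right-hand side is affine in $\alpha$. At $\alpha=1$ it is at most $1/4$. At $\alpha=4/9$ it equals $(s+w)/9+s/6<70/243<8/27$.\qedhere
\end{enumerate}
\end{proof}

The second estimate will control the expected amount by which the sum falls short of its mean.

\begin{lemma}\label{lem:short}
Let $R$ have distribution $\theta_{\mb{x}}$. Let $t_1,\ldots,t_n\in[0,1/2]$ and suppose $\mu=\sum_i(1-t_i)x_i\le1$. Then
\[
L:=\mu\,\PP(R=\emptyset)+\mu^2\sum_{i\in N}t_i\,\PP(R=\{i\})\le\frac8{27}.
\]
\end{lemma}
\begin{proof}
Assume $n\ge1$, since otherwise $L=0$. Applying \eqref{eq:empty} to $C$ gives
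\begin{equation}\label{eq:crowd}
q^2\,\PP(C=\emptyset)\le\Big(q-\frac{w}{2\lambda}\Big)_+^2.
\end{equation}

\emph{Case 1: $w\le1$.} Here $R=A$ and $q=x_n$. Put
\[
t=t_n,\qquad m=(1-t)q,\qquad v=\sum_{i<n}(1-t_i)x_i,
\]
so that $\mu=m+v$ and $v\le w$. By Table~\ref{tab:A} and \eqref{eq:crowd},
\begin{align*}
L&\le\mu(1-q)(1-w)+\mu^2(1-q)(w-v)+\mu^2t\big[q(1-q)+(q-w/2)_+^2\big]\\
&\le\mu(1-q)(1-v)+\mu^2t\big[q(1-v)+v^2/4\big]\\
&=\mu(1-m)(1-v)+\mu t\big[\mu v^2/4-(1-\mu)(1-v)q\big]\\
&\le\mu(1-m)(1-v)+\mu t\big[\mu v^2/4-(1-\mu)(1-v)m\big].
\end{align*}
The second line uses $\mu\le1$ and $(q-w/2)_+^2\le(q-v/2)^2$. The third uses $1-q=1-m-tq$, and the fourth uses $q\ge m$. For fixed $m$ and $v$ the last expression is affine in $t$, so it is enough to bound it at $t=0$ and $t=1/2$.

At $t=0$ it is a product of three nonnegative numbers whose sum is $2$, and hence it is at most $8/27$.

At $t=1/2$, put $\varepsilon=1-\mu\in[0,1]$ and substitute $m=1-\varepsilon-v$. The expression becomes
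\[
(1-\varepsilon)\left[\frac{\varepsilon(1+\varepsilon)}2+\Big(1-\frac{\varepsilon^2}2\Big)v-\frac{7+5\varepsilon}8\,v^2\right].
\]
Its maximum over all real $v$ is
\[
(1-\varepsilon)\left[\frac{\varepsilon(1+\varepsilon)}2+\frac{(2-\varepsilon^2)^2}{14+10\varepsilon}\right]
=\frac{4+3\varepsilon+\varepsilon^2-3\varepsilon^3-4\varepsilon^4-\varepsilon^5}{14+10\varepsilon}.
\]
Since $\varepsilon^2(1-3\varepsilon)\le1/9\le(4-\varepsilon)/27$, the numerator is at most $4+3\varepsilon+(4-\varepsilon)/27=\frac8{27}(14+10\varepsilon)$, as required.

\emph{Case 2: $w>1$.} Here $\lambda=w$ and $A$ is never empty. So $R\neq\emptyset$, and $R=\{i\}$ requires both $A=\{i\}$ and $A'\subseteq\{i\}$. As $\sum_{j\ne i}x_j\ge\lambda$,
\[
\PP(A'\subseteq\{i\})\le\exp\Big(-\sum_{j\ne i}(x_j-\pi_j)\Big)\le e^{1-\lambda}.
\]
Put $u=\mu/\lambda\le1$, so that $\sum_it_i\pi_i=1+q-u$. By \eqref{eq:crowd} and $t_n\le1/2$,
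\[
L\le\mu^2e^{1-\lambda}h(q),\qquad\text{where } h(z)=(1-z)(1+z-u)+\tfrac12\big(z-\tfrac12\big)_+^2.
\]
For $0\le z\le1/2$, the AM--GM inequality gives $h(z)\le(1-u/2)^2$. For $z\ge1/2$ we have $h'(z)=u-z-1/2\le0$, so the same bound holds. Since $\mu(1-\mu/(2\lambda))$ increases with $\mu$ on $[0,1]$, we obtain
\[
L\le e^{1-\lambda}\Big(1-\frac1{2\lambda}\Big)^2.
\]
The AM--GM inequality gives $\frac1{2\lambda}+\frac{9\lambda}{32}\ge\frac34$, that is, $1-\frac1{2\lambda}\le\frac9{32}(\lambda+\frac89)$. Using $z^2e^{-z}\le4e^{-2}$ at $z=\lambda+8/9$, we conclude that
\[
L\le\frac{81}{256}\,e^{-1/9}\le\frac{81}{256}\cdot\frac9{10}<\frac8{27}.\qedhere
\]
\end{proof}

\subsection{From Random Sets to General Marginals}
The next lemma is the core of the upper bound. Its first three steps reduce supports, shift variables to zero and merge small variables. Feige \cite{Feige} used these operations for sums of mutually independent variables. We check that they are also compatible with choosing a pairwise independent coupling.

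\begin{lemma}\label{lem:core}
Let $d\ge0$, and consider $n$ finitely supported distributions on $[0,1]$ whose means sum to $1-d$. They have a pairwise independent coupling $(Y_1,\ldots,Y_n)$ such that
\begin{align}
\E\Big(1-d-\sum_{i\in N}Y_i\Big)_+&\le\frac8{27},\label{eq:a}\\
\PP(Y_i=1\text{ for some }i\in T)&\ge\frac{19}{27}\sum_{i\in T}\PP(Y_i=1)\qquad\text{for all }T\subseteq N.\label{eq:b}
\end{align}
\end{lemma}
\begin{proof}
We use induction on $n$, for all $d$ simultaneously. The induction hypothesis is needed only in Step 3, which does not arise when $n=1$.
\begin{enumerate}
\item \emph{Reduce to two-point distributions.} The distributions on a given finite set with a given mean form a polytope whose vertices have at most two support points. Each marginal is therefore a finite mixture of such distributions, all with the same mean. Select one component for each $i$, independently across $i$, and suppose that the lemma holds for every selection.

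Conditionally on the selection, $(Y_i,Y_j)$ has the product of the two selected distributions as its law. Since the selections are independent, the unconditional law is the product of the original marginals. Inequalities \eqref{eq:a} and \eqref{eq:b} are preserved by averaging. We may thus assume that
\[
Y_i=b_i+a_iX_i,\qquad a_i,b_i\ge0,
\]
where $X_i$ is Bernoulli with mean $x_i\in(0,1]$. A constant is represented with $b_i=0$ and $x_i=1$.

\item \emph{Shift.} Call $i$ \emph{full} if $a_i+b_i=1$. For full $i$, we have $a_i>0$, and $Y_i=1$ exactly when $X_i=1$. The other variables never equal $1$ and play no role in \eqref{eq:b}. For each of them, subtract $b_i$ from $Y_i$ and add it to $d$. This affects neither inequality, so we may assume $b_i=0$ whenever $i$ is not full.

\item \emph{Merge.} Suppose that $i\ne j$ are not full and $a_i+a_j<1$. Replace their two distributions by their convolution, which is supported in $[0,1)$, and apply the induction hypothesis. Then use fresh randomness to draw $(Y_i,Y_j)$ from the conditional law of an independent pair given its sum. This pair has the required product law and is independent of each other single variable. The total sum and the events in \eqref{eq:b} are unchanged, so the lemma follows in this case. We may thus assume that $a_i+a_j\ge1$ for any two distinct indices that are not full.

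\item \emph{Couple the remaining variables.} Put
\[
r=1-d-\sum_ib_i=\sum_ia_ix_i\le1.
\]
If $r=0$, no index is full and $d+\sum_iY_i=1$, so there is nothing to prove. Assume $r>0$. A full index has $a_i=1-b_i\ge r$. Together with Step 3, this gives
\begin{equation}\label{eq:two}
a_i+a_j\ge r\qquad\text{for all }i\ne j.
\end{equation}
An index with $a_i<\min(r,1/2)$ is not full, so by Step 3 there is at most one. If it exists, relabel it as $0$. Otherwise set $a_0=x_0=X_0=0$. Let $I$ be the set of the remaining indices. Draw $R\subseteq I$ from $\theta_{(x_i)_{i\in I}}$, set $X_i=\mathbf{1}\{i\in R\}$ for $i\in I$, and draw $X_0$ independently of $R$. This coupling is pairwise independent by Lemma~\ref{lem:basic}.

\item \emph{Verify \eqref{eq:b}.} We may assume that $T$ consists of full indices, so $T\subseteq I$. Every $i\in I$ has $a_i\ge\min(r,1/2)\ge r/2$. Therefore
\[
r\,x(T)+\frac r2\,x(I\setminus T)\le\sum_{i\in I}a_ix_i\le r.
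\]
This says that $x(T)+x(I)\le2$, and Lemma~\ref{lem:hit} applies.

\item \emph{Verify \eqref{eq:a}.} Put $\rho=r-a_0x_0=\sum_{i\in I}a_ix_i$. By \eqref{eq:two}, the positive part in \eqref{eq:a} vanishes when two of the $X_i$ equal $1$. Since $a_0<r$, the left-hand side of \eqref{eq:a} is
\begin{equation}\label{eq:loss}
\rho\,\PP(R=\emptyset)+\sum_{i\in I}(1-x_0)(r-a_i)_+\,\PP(R=\{i\}).
\end{equation}
For $i\in I$, let $t_i=1-a_i$ if $a_i<r$, and let $t_i=0$ otherwise. In the first case $a_i\ge1/2$, so $t_i\in[0,1/2]$ for all $i\in I$. Also $a_i\le1-t_i\le a_i/r$, and hence
\[
\rho\le\mu:=\sum_{i\in I}(1-t_i)x_i\le\rho/r\le1.
\]
Consider $i\in I$ with $a_i<r$, so that $r>1/2$. Then
\[
(2r-1)t_i-(r-a_i)=(1-r)(2a_i-1)\ge0.
\]
Moreover, the AM--GM inequality and $a_0\le1/2$ give
\[
(1-x_0)(2r-1)\le(r-x_0/2)^2\le\rho^2\le\mu^2.
\]
It follows that $(1-x_0)(r-a_i)_+\le\mu^2t_i$ for every $i\in I$. By Lemma~\ref{lem:short}, expression \eqref{eq:loss} is at most $8/27$.\qedhere
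\end{enumerate}
\end{proof}

We can now prove the main theorem. Inequality \eqref{eq:a} handles all budgets up to a critical value, and \eqref{eq:b} handles all larger budgets.

\begin{theorem}\label{thm:main}
Any $n$ probability distributions on $\mathbb{R}_+$ have a pairwise independent coupling $(Z_1,\ldots,Z_n)$ such that
\begin{equation}\label{eq:budget}
\E\min\Big(\sum_iZ_i,B\Big)\ge\frac{19}{27}\min\Big(\sum_i\E\min(Z_i,B),\ B\Big)\qquad\text{for all }B>0.
\end{equation}
For every coupling $(Z_1',\ldots,Z_n')$ of the same distributions and every $g\in\mathcal{G}$, it satisfies
\begin{equation}\label{eq:concave}
\E\,g\Big(\sum_iZ_i\Big)\ge\frac{19}{27}\,\E\,g\Big(\sum_iZ_i'\Big).
\end{equation}
\end{theorem}
\begin{proof}
Write $W=\sum_iZ_i$ and
\[
M(B)=\sum_i\E\min(Z_i,B)=\int_0^B\sum_i\PP(Z_i>\tau)\,d\tau.
\]
The function $M$ depends only on the marginals. We first prove \eqref{eq:budget} for finitely supported marginals, in two cases.

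Suppose that $\sum_i\PP(Z_i>0)>1$. The continuous function $M(B)/B$ exceeds $1$ near zero and tends to zero at infinity. After rescaling, we may therefore assume $M(1)=1$. Let $(Y_i)$ be the coupling from Lemma~\ref{lem:core} for the distributions of $\min(Z_i,1)$, with $d=0$. Let $V_i$ have the law of $Z_i$ conditioned on $Z_i\ge1$, with $V_i=1$ if this event is null. Take the $V_i$ mutually independent and independent of $(Y_i)$. Set $Z_i=Y_i$ if $Y_i<1$ and $Z_i=V_i$ if $Y_i=1$. This is a pairwise independent coupling with the correct marginals.

By \eqref{eq:a}, $\E\min(W,1)\ge19/27$. For $B\le1$, inequality \eqref{eq:budget} then follows from $\min(W,B)\ge B\min(W,1)$. For $\tau\ge1$, condition on $(V_i)$ and apply \eqref{eq:b} to $T=\{i:V_i>\tau\}$. This gives
\begin{equation}\label{eq:tail}
\PP(W>\tau)\ge\frac{19}{27}\sum_i\PP(Z_i>\tau).
\end{equation}
Hence, for $B>1$,
\[
\E\min(W,B)=\E\min(W,1)+\int_1^B\PP(W>\tau)\,d\tau\ge\frac{19}{27}\big(1+M(B)-M(1)\big)=\frac{19}{27}M(B).
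\]

Suppose instead that $\sum_i\PP(Z_i>0)\le1$. Discard the variables that are identically zero and put $x_i=\PP(Z_i>0)$. Draw $R$ from $\theta_{\mb{x}}$ and set $Z_i=V_i\mathbf{1}\{i\in R\}$, where the independent variables $V_i$ now have the laws of $Z_i$ conditioned on $Z_i>0$. Lemma~\ref{lem:hit} applies to every $T$, so \eqref{eq:tail} holds for all $\tau\ge0$. Integration gives \eqref{eq:budget}.

For general marginals, take finitely supported distributions that converge weakly to them. The corresponding couplings form a tight sequence, so a subsequence converges weakly. The limit has the required marginals. It is pairwise independent because each bivariate law is a limit of product laws. It satisfies \eqref{eq:budget} for every $B$ because the integrands are bounded and continuous.

Finally, every coupling satisfies $\E\min(\sum_iZ_i',B)\le\min(M(B),B)$. So \eqref{eq:concave} holds for $g(z)=\min(z,B)$, for nonnegative constants, and for nonnegative combinations of these functions. Given $g\in\mathcal{G}$, let $g_k$ interpolate $g$ linearly at the multiples of $2^{-k}$ in $[0,k]$ and be constant beyond $k$. Each $g_k$ is such a combination, and $g_k$ increases pointwise to $g$. Monotone convergence completes the proof.
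\end{proof}

\begin{corollary}\label{cor:exact}
For all $n$, all $f\in\mathcal{C}_n$ and all $\mb{x}\in[0,1]^n$, we have $f^+(\mb{x})/f^{++}(\mb{x})\le27/19$. No smaller constant is valid for all $n$, even for budget-additive functions and $\mb{x}=(1/3,\ldots,1/3)$.
\end{corollary}
\begin{proof}
For the elements with $a_i>0$, apply Theorem~\ref{thm:main} to variables that equal $a_i$ with probability $x_i$ and zero otherwise, and select $i$ when $Z_i>0$. Select the elements of weight zero independently. The second claim is Theorem~\ref{thm:lower}.
\end{proof}

The bound does not extend to arbitrary sums of functions in $\mathcal{C}_n$. Such sums include all coverage functions, for which the worst case is $e/(e-1)$ \cite{R26}.

\section{Two Examples}
Both examples use the fact that Theorem~\ref{thm:main} is not restricted to Bernoulli marginals.

\begin{example}
\textit{Inventory pooling}: A stock of $B$ units serves $n$ customers with nonnegative demands $Z_i$, so the sales are $\min(\sum_iZ_i,B)$. Suppose that the marginal distributions are known. By Theorem~\ref{thm:known}, mutual independence can reduce the expected sales to a fraction arbitrarily close to $1-1/e\approx63.2\%$ of their best value over all couplings. If the demands are only known to be pairwise independent, Theorem~\ref{thm:main} gives a joint distribution consistent with this information that retains at least $19/27\approx70.4\%$ of the best value at every stock level. Theorem~\ref{thm:lower} shows that no larger fraction can be guaranteed, even at one stock level. The worst case is approached with two large customers and many small ones.
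\end{example}

\begin{example}
\textit{Distributionally robust optimization with economies of scale}: Let $\mathcal{Y}\subseteq\{0,1\}^n$ be nonempty and let $g\in\mathcal{G}$. A decision $\mb{y}\in\mathcal{Y}$ costs $g(\sum_iy_iZ_i)$, where the $Z_i\ge0$ have given marginals with finite means. Let $V^+(\mb{y})$ and $V^{++}(\mb{y})$ be the suprema of the expected cost over all couplings and over pairwise independent couplings, respectively. If $\mb{y}^+$ minimizes $V^+$, then applying Theorem~\ref{thm:main} to each decision gives
\[
V^{++}(\mb{y}^+)\le\min_{\mb{y}\in\mathcal{Y}}V^+(\mb{y})\le\frac{27}{19}\min_{\mb{y}\in\mathcal{Y}}V^{++}(\mb{y}).
\]
The factor is sharp for this rule. Take $g(z)=\min(z,1)$ and allow two decisions. The first selects the $k+2$ weighted elements of Theorem~\ref{thm:lower}, and the second selects one extra element of constant cost $1-\delta$. The rule chooses the second, and the ratio tends to $27/19$ as $k\to\infty$ and $\delta\downarrow0$.

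When $g(z)=\min(z,B)$, inequality \eqref{eq:budget} gives the same guarantee for any minimizer of $\sum_iy_i\,\E\min(Z_i,B)$. A single linear optimization over $\mathcal{Y}$ then suffices.
\end{example}

Fractional knapsack functions generalize both budget-additive functions and the $k$-sum functions considered in \cite{RN25}. Our merging step does not keep track of different values per unit of weight, so the proof does not cover them. We expect the constant to be the same.

\begin{conj}
Let $\mb{a},\mb{c}\in\mathbb{R}_+^n$, $B>0$ and
\[
f(S)=\max\Big\{\sum_{i\in S}c_iz_i\ \Big|\ \sum_{i\in S}z_i\le B,\ 0\le z_i\le a_i\ \ \forall i\in S\Big\}.
\]
Then $f^+(\mb{x})/f^{++}(\mb{x})\le27/19$ for all $\mb{x}\in[0,1]^n$.
\end{conj}

\end{document}
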